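# Center-specific causal inference from a single identity

Claude

*Autonomous unpublished manuscript*

### A short proof of identification, robustness, and efficiency in multicenter trials

## Abstract

A multicenter trial can be used to estimate the potential outcome mean in the population underlying one of its centers. Robertson, Steingrimsson, Joyce, Stuart, and Dahabreh gave two analyses, one using the outcomes of that center and one pooling outcomes over all centers. They established identification, efficient influence functions, and double robustness, and showed that valid pooling cannot raise the variance bound. Here, we prove these results together. Double robustness is a one-line calculation, and applying it under two laws gives an exact formula for the change in the target parameter. The influence function follows with no derivative of a nuisance function and no remainder term. One family of submodels then gives efficiency in all the restricted models, and the variance comparison reduces to the fact that a larger event has a larger probability.

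## 1 Background

When the centers of a trial enroll different kinds of patients, each center has its own average treatment effect. Robertson et al. [1] studied these effects with and without the assumption that the outcome is independent of center given covariates and treatment. Their paper has no single displayed theorem. We take its main theorem to be its two identification results together with the properties of the corresponding estimators in its Appendices 4 and 6.

Identification takes a few lines, so most of the work concerns estimation. In [1], the influence functions are stated without derivation, and their efficiency is checked through three tangent space decompositions (see also [2, 3]). Robustness is verified term by term for each estimator, and the variance bounds are computed separately and then compared.

Several general methods can supply the influence functions. One can differentiate along a submodel and solve the resulting integral equations [4]. Point mass calculations are shorter [4, 5], especially when combined with Riesz representers [6]. With continuous covariates, however, a point mass perturbation has no score, so the candidate must still be verified, typically by showing that a von Mises remainder is of second order [4]. Alternatively, one can deduce pathwise differentiability from Neyman orthogonality, after checking regularity conditions that involve derivatives of the nuisance functions [7].

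The connection between double robustness and influence functions is well established [8–11], and our starting identity (5) is a standard part of it. The closest argument that we know is the proof of Proposition 1 of Rotnitzky, Smucler, and Robins [10]. It assumes that the parameter is regular, takes a locally variation-independent parameterization, and differentiates in one nuisance function at a time.

Here, we take the weights from one law and the outcome regression from another. The resulting estimating function is valid under both laws, so only continuity of the weights remains to be checked. We also index the analysis by the set of centers that supply outcomes, so that each step is done once. The proof uses only elementary probability and no result from [1].

## 2 Study design and causal quantities of interest

We observe $n$ independent copies of $O=(X,C,A,Y)$ with law $P$. Here $X$ denotes baseline covariates, $C$ the center, $A$ the treatment, and $Y$ the outcome. The sets $\mathcal C$ of centers and $\mathcal A$ of treatments are finite. As in [1], probabilities refer to the sampling law, which need not reflect the relative sizes of the populations underlying the centers.

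Fix a treatment $a$ and a center $c$ with $\pi=\Pr[C=c]>0$. The quantity of interest is $\mathrm E[Y^a\mid C=c]$, where $Y^a$ is the potential outcome under $a$. Center-specific treatment effects are differences of these means. We assume that $Y$ and $Y^a$ are integrable. Statements about conditional expectations hold almost surely.

## 3 Identification

**Identifiability conditions:** The first three conditions are those of [1], imposed for every treatment.

*A1 – Consistency:* $Y=Y^a$ on the event $A=a$.

*A2 – Exchangeability:* $Y^a\perp\!\!\!\perp A\mid (X,C)$.

*A3 – Positivity:* $\Pr[A=a\mid X,C]>0$.

We state the fourth condition for a nonempty set $B\subseteq\mathcal C$, which we call a *pool*.

*A4(B) – No center-outcome associations within the pool:* $Y\perp\!\!\!\perp C\mid (X,A,C\in B)$.

Condition A4($\mathcal C$) is condition A4 of [1]. Condition A4($\{c\}$) holds for every law.

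**The observed data functional:** Define the indicators $S=I(C=c)$ and $D=I(C\in B,A=a)$, and the following functions of $X$:

$$p=\mathrm E[S\mid X],\qquad q=\mathrm E[D\mid X],\qquad r=p/q,\qquad g=\mathrm E[Y\mid X,D=1].$$

Where $q=0$, we set $g$ and all ratios with denominator $q$ to zero. Let

$$\theta=\mathrm E[g(X)\mid C=c]=\mathrm E[pg]/\pi. \tag{1}$$

We add a subscript $B$ when comparing pools. Throughout, we consider pools for which (1) is well defined, meaning that $\mathrm E[p|g|]<\infty$ and that $q>0$ wherever $p>0$ (*overlap*). Overlap gives $qr=p$. If $c\in B$, it follows from A3, because $q\ge p\Pr[A=a\mid X,C=c]$.

Three pools recover the functionals of [1]:

| Pool $B$ | Functional $\theta_B$ | Weight $r$, where $p>0$ |
|---|---|---|
| $\{c\}$ | $\phi(c,a)$ | $1/\Pr[A=a\mid X,C=c]$ |
| $\mathcal C$ | $\psi(c,a)$ | $\Pr[C=c\mid X]/\Pr[A=a\mid X]$ |
| $\mathcal C\setminus\{c\}$ | $\chi(c,a)$ | $\Pr[C=c\mid X]/\Pr[C\ne c,A=a\mid X]$ |

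The first two are the main analyses of [1]. The third is the transportability analysis used there for comparison.

## 4 Estimation and efficiency

### 4.1 Estimators

For functions $\rho$ and $\gamma$ of $X$, let

$$U(\rho,\gamma)=D\rho\,(Y-\gamma)+S\gamma .$$

Given fitted functions $\widehat r$ and $\widehat g$, define

$$\widehat\theta=\frac1{n_c}\sum_{i=1}^n U_i(\widehat r,\widehat g),\qquad n_c=\sum_{i=1}^nS_i .$$

Inserting fitted probabilities into the first two rows of the table gives the estimators $\widehat\phi(c,a)$ and $\widehat\psi(c,a)$ of [1].

We say that the fitted functions *have limits* $(r^*,g^*)$ if $U(r^*,g^*)$ is integrable and

$$\frac1n\sum_{i=1}^n\{U_i(\widehat r,\widehat g)-U_i(r^*,g^*)\}\xrightarrow{p}0. \tag{2}$$

The robustness arguments of [1] use this property implicitly. Appendix 3 gives a sufficient condition for it.

### 4.2 Influence functions

A *path* with *score* $s$ is a family of laws $dP_t=(1+ts_t)\,dP$, for $t$ near zero, in which the $s_t$ are uniformly bounded and converge pointwise to $s$ as $t\to0$. Appendix 4 treats paths that are only differentiable in quadratic mean.

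A mean-zero $F\in L^2(P)$ is an *influence function* in a model if

$$\frac{d}{dt}\theta(P_t)\Big|_{t=0}=\mathrm E[Fs]$$

along every path in the model. It is *efficient* if it also lies in the closed linear span of the scores. In that case, any other influence function differs from $F$ by a function orthogonal to $F$. Thus $\mathrm E[F^2]$ is the least possible variance, called the *variance bound* [12, Chapter 25].

Our candidate is

$$F=u+v,\qquad u=\frac{S(g-\theta)}{\pi},\qquad v=\frac{Dr\,(Y-g)}{\pi}. \tag{3}$$

### 4.3 Main result

**Theorem.** *Let $B$ be a pool for which (1) is well defined.*

*(i) Identification. Under A1–A3 and A4($B\cup\{c\}$), $\mathrm E[Y^a\mid C=c]=\theta$.*

*(ii) Efficiency. Suppose that $u,v\in L^2(P)$. Then $F$ is the unique, and efficient, influence function of $\theta$ in the nonparametric model. If $P$ satisfies A4($B$), then $F$ is also efficient in the model defined by A4($B$), whether or not the law of $A$ given $(X,C)$ is known.*

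*(iii) Double robustness. Suppose that the fitted functions have limits $(r^*,g^*)$, and that either $r^*=r$ or $g^*=g$ on $\{q>0\}$. Then $\widehat\theta\xrightarrow{p}\theta$.*

*(iv) Pooling. Under A4($B$), with $\sigma^2=\mathrm{Var}[Y\mid X,D=1]$ and infinite values allowed,*

$$\pi^2\,\mathrm E[F_B^2]=\mathrm E\big[p\,(g-\theta)^2\big]+\mathrm E\left[\frac{p^2\sigma^2}{q_B}\right]. \tag{4}$$

*Moreover, $\theta_B=\theta_{B'}$ and $\mathrm E[F_B^2]\le\mathrm E[F_{B'}^2]$ for every pool $B'\subseteq B$ with overlap.*

**Center-outcome associations may be present:** For $B=\{c\}$, condition A4($B$) is vacuous. Parts (i)–(iii) give the results of [1] for $\phi(c,a)$, including efficiency when the treatment probabilities are known.

**Center-outcome associations are absent:** For $B=\mathcal C$, parts (i)–(iii) give the results for $\psi(c,a)$, including efficiency in both restricted models of [1]. Part (iv) shows that its variance bound is at most that of $\phi(c,a)$ and at most that of $\chi(c,a)$.

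The moment assumption in (ii) says only that both terms of the bound in [1] are finite. Neither the outcome nor the weights need to be bounded. Appendices 1–3 contain the complete proof.

## 5 Discussion

The simplification is concentrated in equation (6). Existing derivations must follow the outcome regression as the law changes, either to differentiate it or to bound a remainder that contains it. In (6), the regression stays at its value under $P$, and the perturbed regression does not appear. The input is the same identity that proves double robustness, so verifying the influence function costs only one further inequality.

The other ingredients are familiar. The identification step is the usual g-formula argument, as in [1], and we claim no improvement on it beyond treating the cases together. The efficiency step uses a standard factorized submodel [3], but it needs only the direction $F$ and no description of a tangent space.

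Formula (4) also corrects a side remark in Appendix 8 of [1], where the influence function of $\chi(c,a)$ is said to remain efficient under A4. In that model $\chi(c,a)=\psi(c,a)$. By A3, removing $c$ from the pool strictly lowers $q$ wherever $p>0$. A finite variance in (4) therefore strictly increases unless $p\sigma^2=0$ almost surely. Part (ii) gives a valid replacement: this influence function is efficient under A4($\mathcal C\setminus\{c\}$).

## References

1. S. E. Robertson, J. A. Steingrimsson, N. R. Joyce, E. A. Stuart, and I. J. Dahabreh, "Center-specific causal inference with multicenter trials: Reinterpreting trial evidence in the context of each participating center," arXiv:2104.05905, 2021.
2. G. Wang, A. Levis, J. Steingrimsson, and I. Dahabreh, "Efficient estimation of subgroup treatment effects using multi-source data," arXiv:2402.02684, 2024.
3. A. A. Tsiatis, *Semiparametric Theory and Missing Data*. Springer, 2006.
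4. E. H. Kennedy, "Semiparametric doubly robust targeted double machine learning: a review," arXiv:2203.06469, 2022.
5. O. Hines, O. Dukes, K. Diaz-Ordaz, and S. Vansteelandt, "Demystifying statistical learning based on efficient influence functions," arXiv:2107.00681, 2021.
6. S. V. Balkus, C. Testa, and N. S. Hejazi, "A Riesz representer perspective on targeted learning," arXiv:2604.21721, 2026.
7. Y. Chen, E. H. Kennedy, and S. Balakrishnan, "On the equivalence between Neyman orthogonality and pathwise differentiability," arXiv:2603.15817, 2026.
8. J. M. Robins and A. Rotnitzky, "Comment on 'Inference for semiparametric models: Some questions and an answer'," *Statistica Sinica*, vol. 11, pp. 920–936, 2001.
9. J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," arXiv:0805.3040, 2008.
10. A. Rotnitzky, E. Smucler, and J. M. Robins, "Characterization of parameters with a mixed bias property," arXiv:1904.03725, 2019.
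11. A. Ying, "A geometric perspective on double robustness by semiparametric theory and information geometry," arXiv:2404.13960, 2024.
12. A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.
13. P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner, *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

## Appendix 1. Identification

*Proof of (i).* Where $p>0$,

$$\mathrm E[Y^a\mid X,C=c]=\mathrm E[Y\mid X,C=c,A=a]=g(X).$$

The first equality uses A1–A3, and the second uses A4($B\cup\{c\}$) and overlap. Average over $X$ given $C=c$. ∎

The first equality also gives the two variants in Appendix 2 of [1]. Subtracting it for two treatments identifies the treatment effect whenever the conditional mean difference in center $c$ equals the pooled one. It also holds for the joint-intervention outcome $Y^{c,a}$ when A1 and A2 are assumed for that outcome within center $c$.

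## Appendix 2. Influence functions

### 2.1 The basic identity

Conditioning on $X$ gives $\mathrm E[U(\rho,\gamma)\mid X]=q\rho\,(g-\gamma)+p\gamma$. This equals $pg$ if $\gamma=g$. It also equals $pg$ if $\rho=r$, because $qr=p$. Hence, whenever $U(\rho,\gamma)$ is integrable,

$$\mathrm E[U(\rho,\gamma)]=\pi\theta\qquad\text{if }\rho=r\text{ or }\gamma=g. \tag{5}$$

Values on $\{q=0\}$ do not matter, since $p=0$ there.

### 2.2 The nonparametric model

*Proof of (ii), first assertion.* Take a path with $|s_t|\le M$, and mark quantities under $P_t$ with a subscript $t$. Combine the perturbed weight with the unperturbed regression:

$$W_t=U(r_t,g)-S\theta=Dr_t\,(Y-g)+S(g-\theta).$$

By Bayes' rule,

$$r_t=\frac{\mathrm E[S(1+ts_t)\mid X]}{\mathrm E[D(1+ts_t)\mid X]},$$

so $|r_t-r|\le4M|t|\,r$ when $M|t|\le1/2$. Therefore $|W_t-\pi F|\le4M|t|\,\pi|v|$. In particular, $W_t$ is integrable under both laws and tends to $\pi F$ in $L^1(P)$.

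Now apply (5) twice. Under $P$ the regression is correct, so $\mathrm E[W_t]=0$. Under $P_t$ the weight is correct, so $\mathrm E_t[W_t]=\pi_t(\theta_t-\theta)$. Subtracting gives the exact identity

$$\boxed{\;\pi_t(\theta_t-\theta)=\mathrm E_t[W_t]-\mathrm E[W_t].\;} \tag{6}$$

The right side is $t\,\mathrm E[W_ts_t]$, and $\pi_t\to\pi$. Hence $(\theta_t-\theta)/t\to\mathrm E[Fs]$. Also $\mathrm E[F]=\mathrm E[W_0]/\pi=0$. Thus $F$ is an influence function in every model containing $P$.

In the nonparametric model, every bounded mean-zero function is a score. These functions are dense among the mean-zero elements of $L^2(P)$, so $F$ is unique and efficient. ∎

### 2.3 The semiparametric models

*Proof of (ii), second assertion.* It suffices to approximate $F$ by scores of paths that preserve both A4($B$) and the treatment probabilities. Let $T_k$ denote truncation to $[-k,k]$, and put

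$$u_k=T_ku-\mathrm E[T_ku],\qquad v_k=T_kv-\mathrm E[T_kv\mid X,D].$$

Since $\mathrm E[u]=0$ and $\mathrm E[v\mid X,D]=0$, we have $u_k+v_k\to F$ in $L^2(P)$.

The function $u_k$ depends only on $(X,C)$ and has mean zero. The function $v_k$ depends only on $(X,D,Y)$ and vanishes when $D=0$, so A4($B$) gives $\mathrm E[v_k\mid X,C,A]=0$. Consequently,

$$dP_t=(1+tu_k)(1+tv_k)\,dP$$

is a path with score $u_k+v_k$. Its first factor reweights the law of $(X,C)$, and its second reweights the law of $Y$ given $(X,C,A)$. The treatment probabilities are unchanged. The second factor is the same function of $(X,A,Y)$ in every center of $B$, so A4($B$) is preserved. ∎

## Appendix 3. Asymptotic properties

### 3.1 Model robustness

*Proof of (iii).* By (2) and the law of large numbers, $\widehat\theta\xrightarrow{p}\mathrm E[U(r^*,g^*)]/\pi$. By (5), this limit is $\theta$. ∎

Condition (2) holds, for example, if $Y$, $r^*$, and $g^*$ are square integrable and the sample means of $(\widehat r-r^*)^2$ and $(\widehat g-g^*)^2$ tend to zero in probability. To see this, apply the Cauchy–Schwarz inequality to the sample mean of

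$$U(\widehat r,\widehat g)-U(r^*,g^*)=D(\widehat r-r^*)(Y-g^*)+(S-D\widehat r)(\widehat g-g^*).$$

### 3.2 Comparing variance bounds

*Proof of (iv).* Given $(X,C,A)$, the term $u$ is constant. By A4($B$), the term $v$ has conditional mean zero and conditional variance $Dr^2\sigma^2/\pi^2$. Taking expectations gives (4).

Condition A4($B$) implies A4($B'$), and it makes $g$ and $\sigma^2$ the same for the two pools wherever $p>0$. Hence $\theta_B=\theta_{B'}$, and only $q$ changes in (4). Finally, $q_{B'}\le q_B$ because $B'\subseteq B$. ∎

## Appendix 4. More general paths

This appendix is not used above. It shows that (6) also applies to paths that are differentiable in quadratic mean, through the classical factorization of a difference of densities [12, 13].

Let the laws $P_t$ satisfy the integrability and overlap conditions for (1). Along any sequence $t\to0$, choose densities $f_t$ and $f$ with respect to a common measure $\mu$, and fix versions of $g$, $p_t$, and $q_t$. Suppose that

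$$\frac{\sqrt{f_t}-\sqrt f}{t}\to\frac{s\sqrt f}{2}\ \text{ in }L^2(\mu),\qquad \limsup_{t\to0}\big(\mathrm E[W_t^2]+\mathrm E_t[W_t^2]\big)<\infty.$$

The second condition holds, for instance, if outcomes and weights are uniformly bounded along the path. A condition of this kind is needed even to differentiate the ordinary mean of an unbounded outcome.

Identity (6) required only (5) and integrability of $W_t$, so

$$\pi_t\,\frac{\theta_t-\theta}{t}=\int\Big\{W_t\big(\sqrt{f_t}+\sqrt f\big)\Big\}\,\frac{\sqrt{f_t}-\sqrt f}{t}\,d\mu. \tag{7}$$

With $h=\operatorname{sign}(p_t-p)$,

$$\mathrm E|p_t-p|=(\mathrm E-\mathrm E_t)[h\,(p_t-S)]\le\int|f_t-f|\,d\mu\to0,$$

and the same argument applies to $q_t$. Thus $W_t\to\pi F$ in $P$-probability.

The factor in braces in (7) is bounded in $L^2(\mu)$. Every subsequence has a further subsequence along which this factor converges to $2\pi F\sqrt f$ almost everywhere on $\{f>0\}$. It therefore converges weakly in $L^2$ on that set. The other factor converges strongly to a function that vanishes outside that set. Hence (7) tends to $\pi\,\mathrm E[Fs]$, and $F$ is an influence function along these paths as well. ∎
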